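# Noise augmentation removes the bad local minima of balanced clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised clustering methods combine data transformations with a constraint that keeps clusters equal in size. Earlier analysis of how transformations help the optimization assumes that the transformed loss is well behaved. We prove a guarantee that holds on every dataset.

Suppose $n$ points can be split into $k$ equal groups of radius $r$. After a random projection and Gaussian noise of standard deviation $4r$, every local minimum of balanced $k$-means gives a clustering with mean point-to-center distance at most $r\cdot\mathrm{polylog}\,n$. No generative model, separation, diameter bound or initialization is needed. The result extends to data with outliers and to general transformations that make each class well connected. Graduated descent on the noise level reaches such a solution from any start. Without noise, local minima can be arbitrarily bad, and no Sinkhorn temperature brings the worst-case factor below $k/16$.

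## 1 Introduction

Self-supervised clustering produces its own labels by clustering transformed copies of the data. Prominent methods also keep the clusters balanced, by resampling (Caron et al., 2018) or by optimal transport (Asano et al., 2020; Caron et al., 2020). The loss is non-convex and is minimized by local steps, so the quality of its local minima matters.

Kumar et al. (2020) proposed that transformations help this optimization. Their non-convex guarantee assumes a unique global optimum and a loss whose smoothed versions are locally strongly convex with nearby minimizers. They leave open which transformations help, and what happens for other non-convex losses. The usual center-based losses are in the open case, since permuting the centers already breaks uniqueness.

We address both questions for balanced $k$-means and its Sinkhorn version. Our contributions are:

- A proof that on every dataset, Gaussian noise at the scale of the optimal cluster radius makes **all** local minima good (Theorem 4.1, Corollary 4.1).
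- Versions of this guarantee for data with outliers, and for general transformations under an expansion condition.
- A graduated descent scheme that attains the guarantee from any initialization (Theorem 4.3).
- Examples showing that annealing the temperature cannot replace the noise, and that noise cannot replace the balance constraint (Section 5).

All proofs are in the appendix.

## 2 Related Work

Hazan et al. (2016) analyze graduated descent for "nice" functions, and Kumar et al. (2020) adapt that assumption to augmented clustering losses. Rose (1998) anneals the temperature of the assignments instead. Wei et al. (2021) and HaoChen et al. (2021) show that augmentations that connect each class make the *global* minimizers of self-training and contrastive losses accurate. Our Assumption 1-C is of this kind, but our conclusion concerns all local minimizers.

Jin et al. (2016) find bad local optima for well-separated Gaussian mixtures, and Chen et al. (2024) describe their structure. Mena (2026) shows that the Sinkhorn loss excludes one family of bad stationary points for separated Gaussian mixtures. Mérigot et al. (2021) study the hard balanced loss for a density on a convex body. They exhibit bad critical points and bound the error of Lloyd's method from well-spread initial centers. These last two papers are the closest to ours. Neither bounds all local minima.

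Swap-based local search approximates ordinary $k$-means (Kanungo et al., 2004), and combinatorial methods approximate capacitated $k$-center (Khuller and Sussmann, 2000). We do not improve those ratios. Our subject is the continuous landscape that gradient methods see.

Two ideas in the proof have precedents. Poincaré-type inequalities control the Hessian of the transport dual in Kitagawa et al. (2019) and Delalande and Mérigot (2023). Rounding a fractional matching while respecting all cuts is the theme of the thin matching problem (Anari et al., 2023), and we use the tree sparsifier of Räcke and Shah (2014) in that spirit.

## 3 Background and Definitions

### 3.1 Problem Setting

The data law $P$ on $\mathbb R^d$ has bounded support of diameter $D>0$. It may be the uniform law on a finite dataset. A random transformation turns $x\sim P$ into a point $X$ with law $Q$. For $k\ge2$ centers $C=(c_1,\dots,c_k)$ and a temperature $T\ge0$, the loss is

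$$F_T(C)=\min\Big\{\tfrac12\mathbb E|X-c_I|^2+T\,\mathrm{MI}(X;I)\Big\}.$$

The minimum is over couplings of $X\sim Q$ with a uniform label $I\in[k]$, and MI is mutual information. Thus $F_0$ is balanced $k$-means, and $F_0\le F_T\le F_0+T\ln k$.

From now on $I$ is drawn from the optimal coupling, and depends on the other variables only through $X$. We call $\{I=i\}$ the $i$-th *cell*. Its centroid is $\bar X_i=\mathbb E[X\mid I=i]$.

For $T>0$, duality (Peyré and Cuturi, 2019) gives

$$F_T(C)=\tfrac12\mathbb E|X|^2+\frac{|C|^2}{2k}-\min_{\sum w_i=0}\Psi(C,w),\qquad \Psi(C,w)=T\,\mathbb E\ln\Big(\frac1k\sum_ie^{(\langle X,c_i\rangle-w_i)/T}\Big).$$

At the minimizing $w$, the probability $\pi_i(y)=\Pr(I=i\mid X=y)$ is proportional to $e^{(\langle y,c_i\rangle-w_i)/T}$. The Hessian of $\Psi$ in $w$ is positive definite on $\{\sum w_i=0\}$, so implicit differentiation gives

$$\nabla_{c_i}F_T=\frac{c_i-\bar X_i}{k},\qquad \nabla^2F_T[v,v]=\frac{|v|^2}{k}-\min_{\omega\in\mathbb R^k}\frac1T\,\mathbb E\operatorname{Var}\big(\langle X,v_I\rangle-\omega_I\mid X\big).\tag{1}$$

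### 3.2 Definitions and Notations

**Notation.** $G$ is an independent standard Gaussian vector, and $\Lambda=\log_2(kd)$. The letter $K$ denotes an absolute constant that may change from line to line. Matrix norms are Frobenius norms. The variance of a vector is the trace of its covariance.

**Definition 3.1 (Balanced Radius).** A *balanced labeling* is a uniform label $A\in[k]$ coupled with $x$, together with points $\mu_1,\dots,\mu_k$. We call $\{A=a\}$ a *class*. The balanced radius $r_k(P)$ is the least $r$ for which some balanced labeling has $|x-\mu_A|\le r$ almost surely.

**Definition 3.2 (Stable Point).** For $T>0$, the centers $C$ are *$\sigma$-stable* if $\max_i|c_i-\bar X_i|\le\sigma$ and every eigenvalue of $\nabla^2F_T(C)$ is at least $-1/k$.

Every local minimum is $\sigma$-stable.

**Definition 3.3 (Connectivity Constant).** Fix $C$, $T>0$ and a balanced labeling. For Lipschitz maps $h=(h_1,\dots,h_k)$ from $\mathbb R^d$ to any Euclidean space, put $Y=h_I(X)$ and

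$$\mathcal E(h)=\mathbb E|\nabla h_I(X)|^2+\tfrac1T\,\mathbb E\operatorname{Var}(Y\mid X).$$

The constant $\kappa$ is the least number with $\mathbb E\big|Y-\mathbb E[Y\mid A]\big|\le\kappa\sqrt{\mathcal E(h)}$ for all $h$.

The energy $\mathcal E$ is additive over the coordinates of $h$. It does not increase when a coordinate is composed with a 1-Lipschitz function.

## 4 Data Transformation – Analytical Insights

We consider three transformations at a scale $\sigma>0$. The labeling in each assumption is used only in the analysis.

**Assumption 1-A. Gaussian Noise:** $X=x+\sigma G$ with $\sigma\ge r_k(P)$.

This places no restriction on the data. It only fixes the strength of the noise.

**Assumption 1-B. Noise Ladder:** $\sigma\le D$, and some balanced labeling has $\Pr(|x-\mu_A|>\sigma)\le(\sigma/D)^4$. Put

$$s_j=\sigma2^{j/d},\qquad J=\max\{1,\lceil d\log_2(D/\sigma)\rceil\},\qquad\eta=\frac{\sigma^2}{2D^2}.$$

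Then $X=x+sG$ for an independent scale $s$, which equals $\sigma$ with probability $1-\eta$ and is otherwise uniform on $s_1,\dots,s_J$.

Informally, occasional strong noise pays for outliers and for slightly unequal classes. If $\mathrm{OPT}$ is the least value of $\mathbb E|x-\mu_A|^2$, Markov's inequality shows that any $\sigma$ between $D^{2/3}\mathrm{OPT}^{1/6}$ and $D$ qualifies.

**Assumption 1-C. Expanding Transformation:** $Q$ has a positive density $\varphi$ whose logarithm is $(\gamma/\sigma)$-Lipschitz, with $\gamma\ge1$. Some balanced labeling has $\mathbb E|X-\mu_A|^2\le d\sigma^2$. The law $Q_a$ of $X$ in each class satisfies

$$\mathbb E_{Q_a}|f-\mathbb E_{Q_a}f|\le\sigma\,\mathbb E_{Q_a}|\nabla f|$$

for all integrable, locally Lipschitz $f$.

Informally, the transformation smooths the data and leaves no bottleneck inside a class.

### 4.1 Quality of Local Minima

**Theorem 4.1 (No Bad Local Minima).** *Let $0\le T\le\sigma^2$. Let $C$ be a local minimum of $F_T$ or, if $T>0$, any $\sigma$-stable point. Then*

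$$\mathbb E|X-c_I|\le K\sigma\Lambda^{10}\times\begin{cases}d&\text{under 1-A},\\ d^{3/2}\log_2(2D/\sigma)&\text{under 1-B},\\ \gamma d&\text{under 1-C}.\end{cases}$$

*Under 1-A and 1-B the same bound holds for $\mathbb E|x-c_I|$.*

Under 1-A the bound does not involve the diameter or the arrangement of the classes. A second standard transformation removes the dimension.

**Corollary 4.1 (Any Dimension).** *Suppose $n$ points of a Euclidean space can be split into $k$ equal groups of radius $r$. Apply a Gaussian random projection to $O(\log n)$ dimensions, followed by Gaussian noise with $\sigma\ge4r$. With probability at least $1-1/n$ over the projection, the following holds for all $T\le\sigma^2$ and all local minima of $F_T$.*

*Let $o_i$ be the mean of the original points, weighted by their probabilities of entering cell $i$. The best equal-size assignment of the original points to $o_1,\dots,o_k$ has mean distance at most $K\sigma\log^{11}n$.*

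When the classes are separated, every local minimum nearly recovers them.

**Corollary 4.2 (Nearly Unchanged Clustering).** *In Theorem 4.1, suppose the $\mu_a$ of the assumed labeling are at mutual distance at least $\Delta$. Let $B$ be the bound in that theorem. Then some permutation $\tau$ has $\Pr(A\ne\tau(I))\le KB/\Delta$.*

### 4.2 Why the Transformation Helps

The proof has three parts. First, stability provides functions of small energy that vary on a single cell.

**Lemma 4.1.** *Let $C$ be $\sigma$-stable and let $v_1,\dots,v_k$ be unit vectors. There are constants $\omega^{(i)}_j$ such that the functions $h^{(i)}_j(y)=\mathbf 1_{i=j}\langle v_i,y\rangle-\omega^{(i)}_j$ satisfy*

$$\mathcal E\Big(\sum_i\epsilon_ih^{(i)}\Big)\le\frac{3|\epsilon|^2}{k}\qquad\text{for all }\epsilon\in\mathbb R^k.$$

Second, if the classes are well connected, such functions can exist only when the cells are small. Write $V=(\mathbb E|X-c_I|^2)^{1/2}$.

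**Theorem 4.2 (Connected Classes Force Small Cells).** *Let $Q$ have a positive density and a finite second moment, and let $C$ be $\sigma$-stable. For every balanced labeling and every integer $L\ge1$,*

$$\mathbb E|X-\bar X_I|\le K\sqrt d\,\Big((L+\log_2k)^{9/2}\kappa+2^{-L/2}V\Big).$$

This is the main step. It uses the fact that classes and cells have exactly the same mass. A rank argument shows that a large cell must concentrate near two values in the chosen direction. Such cells can still form long chains, in which each link is stable when moved alone. A coloring argument then finds coordinated signs $\epsilon_i$ that destabilize the chains.

Third, each of our transformations makes $\kappa$ small. Put $\varrho=\mathbb E|X-c_I|+\sigma\sqrt d$.

**Lemma 4.2.** *Let $0<T\le\sigma^2$ and let $C$ be $\sigma$-stable. Under each assumption $V\le Kk^3\varrho$, and*

$$\kappa^2\le K\times\begin{cases}\sigma\varrho\sqrt\Lambda&\text{under 1-A},\\ \sigma\varrho\sqrt\Lambda+\sigma^2J^2\Lambda&\text{under 1-B},\\ \gamma\sigma\varrho+d\sigma^2&\text{under 1-C}.\end{cases}$$

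Up to logarithms, Theorem 4.2 and Lemma 4.2 give $\varrho\lesssim\sqrt{d\sigma\varrho}$ under 1-A, so $\varrho\lesssim d\sigma$.

### 4.3 Graduated Descent on the Noise

The radius $r_k(P)$ is unknown in practice. Algorithm 1 therefore halves the noise in stages. Here $K_*$ is a large absolute constant.

> **Algorithm 1: GraduatedNoise**
>
> **Input:** $P$, $k$, any initial centers, and a resolution $\sigma_{\min}\in(0,D]$.
>
> **For** $\sigma=D,D/2,D/4,\dots$, while $\sigma\ge\sigma_{\min}$:
>
> 1. Set $X=x+\sigma G$, $T=\sigma^2$ and $\zeta=\sigma^4/(K_*k^7d^{3/2}D^3)$.
> 2. While $C$ is not $\sigma$-stable:
>    - If $\max_i|c_i-\bar X_i|>\sigma$, take the Lloyd step $c_i\leftarrow\bar X_i$ for all $i$.
>    - Otherwise set $C\leftarrow C+\zeta v$. Here $v$ is a unit eigenvector for the least eigenvalue of $\nabla^2F_T$, signed so that $\langle\nabla F_T,v\rangle\le0$.
>
> **Return** the centers and assignment of the stage with the least $\mathbb E|x-c_I|$.

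**Theorem 4.3 (Global Convergence).** *Suppose expectations and assignments are computed exactly. For every $P$ and every initialization, Algorithm 1 stops within $\mathrm{poly}(k,d)\,(D/\sigma_{\min})^8$ steps. Its output satisfies*

$$\mathbb E|x-c_I|\le Kd\Lambda^{10}\max\{r_k(P),\sigma_{\min}\}.$$

No relation between the minimizers of consecutive stages is required.

## 5 Datasets on Which the Alternatives Fail

One might expect a positive temperature to do the job of the noise, since both soften the assignments. It does not.

**Theorem 5.1 (Temperature Cannot Replace Noise).** *For every $k\ge8$ there is a set of $2k$ points in the plane, with $r_k(P)\le1$, that has the following property. Without a transformation, for every $T\ge0$, the loss $F_T$ has a local minimum with $\mathbb E|x-c_I|\ge k/16$. For $T\le5k^2$ the points can be chosen to make this distance arbitrarily large.*

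On the same data, noise with $\sigma=1$ gives $O(\log^{10}k)$ at every local minimum, for every $T\le1$.

The balance constraint is also needed. The next example adapts that of Jin et al. (2016).

**Proposition 5.1.** *Let $P$ be uniform on $\{0,R,10R\}$, so that $r_3(P)=0$, and let $X=x+G$. For large $R$, the ordinary 3-means loss $\mathbb E\min_i|X-c_i|^2$ has a local minimum with $\mathbb E\min_i|x-c_i|\ge R/6$.*

## 6 Conclusion

For balanced clustering, a transformation that connects each class at scale $\sigma$ forces every local minimum to be accurate at nearly that scale. Gaussian noise does this on every dataset, while annealing the assignments does not.

The result has limits. It compares mean distance with the optimal radius, and is not an approximation ratio for the squared cost. The exponents are not optimized. The features are fixed, and the loss is an exact expectation over the transformation. Treating a jointly learned representation remains open.

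## Appendix A Theoretical Analysis

### A.1 Preliminaries

We use the following known facts.

**(F1) Birkhoff.** A doubly stochastic $k\times k$ matrix is a convex combination of at most $k^2$ permutation matrices. We apply this to $\Pi_{ai}=k\Pr(A=a,I=i)$.

**(F2) Khintchine** (Szarek, 1976). For independent uniform signs $\xi_j$ and a real vector $z$, $\mathbb E|\sum_j\xi_jz_j|\ge|z|/\sqrt2$.

**(F3) Pisier (1986).** If $H$ is a locally Lipschitz map into a Euclidean space, with gradient of polynomial growth, then $\mathbb E|H(G)-\mathbb EH(G)|\le\frac\pi2\mathbb E|\nabla H(G)|$.

**(F4)** (Schrijver, 2003, Chapter 41.) The incidence matrix of a union of two laminar families is totally unimodular. A family is laminar if any two of its sets are nested or disjoint.

**(F5) Räcke and Shah (2014).** For every weighted graph on $N\ge2$ vertices there is a weighted tree, whose leaves are those vertices, such that every vertex set $W$ satisfies

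$$\operatorname{cut}(W)\le\operatorname{cut}_{\rm tree}(W)\le K_0(\log_2N)^2\operatorname{cut}(W).$$

Here $K_0$ is absolute, and $\operatorname{cut}_{\rm tree}(W)$ is the least weight of tree edges separating $W$ from the other leaves. Their factor is $O(\log^{3/2}N\log\log N)$, which we have weakened.

**Lemma A.1 (Coloring).** *Consider a weighted bipartite graph on $N$ vertices. Every left vertex has weighted degree 1. Every right vertex either has degree 1 or is a "slab" of degree $1/M$. The slabs are partitioned into groups of size $M$.*

*There is a coloring $\operatorname{col}$ of the slabs by $[M]$, bijective on each group, with the following property. For every $\xi\in\{\pm1\}^M$ with mean $\bar\xi$, and every real function $y$ on the vertices,*

$$\Big|\sum_{\text{slabs }z}\frac{\xi_{\operatorname{col}(z)}-\bar\xi}{M}\,y_z\Big|\le2K_0(\log_2N)^2\sum_{\text{edges }uv}\operatorname{weight}(uv)\,|y_u-y_v|.$$

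*Proof.* Root the tree from (F5), and let $Z_e$ be the set of leaves below the edge $e$. The slab sets of the $Z_e$ form one laminar family, and the groups form another.

We first find a coloring whose color counts differ by at most one on each set $Z$ of either family. The constant vector $1/M$ satisfies

$$0\le t_z\le1,\qquad\lfloor|Z|/M\rfloor\le\sum_{z\in Z}t_z\le\lceil|Z|/M\rceil\quad\text{for all }Z.$$

By (F4) this system has an integral solution, which we take as one color class. The number of slabs left in $Z$ lies between $(M-1)\lfloor|Z|/M\rfloor$ and $(M-1)\lceil|Z|/M\rceil$. Induction on the number of colors completes the coloring.

Put $\beta_z=(\xi_{\operatorname{col}(z)}-\bar\xi)/M$ on slabs and $\beta=0$ elsewhere. A complete set of colors contributes zero to a sum of $\beta$. So $\beta$ has total zero, and if $Z_e$ contains $n_e$ slabs then

$$|\beta(Z_e)|\le2\operatorname{dist}(n_e/M,\mathbb Z).$$

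The total left degree in $Z_e$ minus the total right degree in $Z_e$ is an integer minus $n_e/M$. Internal edges cancel in this difference, so its absolute value is at most $\operatorname{cut}(Z_e)$. Hence

$$|\beta(Z_e)|\le2\operatorname{cut}(Z_e)\le2\operatorname{weight}(e).$$

The demands $\beta$ can therefore be routed in the tree within twice its capacities. It follows that for every $W$,

$$|\beta(W)|\le2\operatorname{cut}_{\rm tree}(W)\le2K_0(\log_2N)^2\operatorname{cut}(W).$$

Apply this to $W=\{y>t\}$ and integrate over $t$. ∎

### A.2 Landscape Proofs

#### A.2.1 Proof of Lemma 4.1

By (1) and stability, the minimum over $\omega$ in (1) is at most $2|v|^2/k$. With the normalization $\sum\omega_j=0$, the minimizer depends linearly on $v$. Let $\omega^{(i)}$ be the minimizer for the direction that moves only $c_i$, by $v_i$. The variance part of $\mathcal E(\sum\epsilon_ih^{(i)})$ is then at most $2|\epsilon|^2/k$. The gradient part equals $|\epsilon|^2/k$. ∎

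#### A.2.2 Proof of Theorem 4.2

**Step 0: one direction per cell.** Averaging over $\{\pm d^{-1/2}\}^d$ and using (F2), choose unit vectors $v_i$ with

$$\mathbb E\big[|X-\bar X_i|\,\big|\,I=i\big]\le\sqrt{2d}\;\mathbb E\big[|\langle v_i,X-\bar X_i\rangle|\,\big|\,I=i\big].$$

Take the functions $h^{(i)}$ from Lemma 4.1. Let $q_i$ be the quantile function of $\langle v_i,X\rangle$ in cell $i$. Then $\langle v_I,X\rangle=q_I(U)$, where $U$ is uniform on $(0,1)$ in each cell.

For an interval $E$, put $\operatorname{dev}(q;E)=\min_c\int_E|q-c|$, and let $\rho_i=\operatorname{dev}(q_i;(0,1))$. The mean absolute deviation from the mean is at most $2\rho_i$, so

$$\mathbb E|X-\bar X_I|\le\frac{2\sqrt{2d}}k\sum_i\rho_i.\tag{2}$$

By continuity there is $u_i\in(0,1)$ with

$$\operatorname{dev}(q_i;(0,u_i))=\operatorname{dev}(q_i;(u_i,1))=:\lambda_i.$$

**Step 1: the $\lambda_i$ are small.** We show that

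$$\sum_i\lambda_i\le10k\kappa.\tag{3}$$

Let $S$ index the $n$ largest $\lambda_i$, and let $\lambda$ be the least of these. Put $\theta_i=q_i(u_i)-\omega^{(i)}_i$. Let $h$ have the $2n$ coordinates $\min(h^{(i)},\theta_i)$ and $\max(h^{(i)},\theta_i)$ for $i\in S$. Denote the corresponding basis vectors by $e_i^-$ and $e_i^+$.

We have $\mathcal E(h)\le6n/k$. With $Y=h_I(X)$ and $y_a=\mathbb E[Y\mid A=a]$, this gives

$$k\,\mathbb E|Y-y_A|\le B:=\kappa\sqrt{6nk}.$$

On a cell $j\notin S$, the vector $Y$ equals a constant $z_j$. Thus $\sum_{j\notin S}\sum_a\Pi_{aj}|y_a-z_j|\le B$. By (F1), some permutation $\tau$ has $\sum_{j\notin S}|y_{\tau(j)}-z_j|\le B$.

Let $\psi$ be the distance to the linear span of $\{y_{\tau(i)}:i\in S\}$. It is a 1-Lipschitz seminorm, and

$$k\,\mathbb E\psi(Y)\le\sum_a\psi(y_a)+B=\sum_{j\notin S}\psi(y_{\tau(j)})+B\le\sum_{j\notin S}\psi(z_j)+2B.$$

Subtracting the contribution of the cells outside $S$ gives

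$$\sum_{i\in S}\mathbb E[\psi(Y)\mid I=i]\le2B.\tag{4}$$

Let $g_i^-$ equal $-1$ on the first half of $(0,u_i)$, $+1$ on its second half, and $0$ elsewhere. Define $g_i^+$ in the same way on $(u_i,1)$. In cell $i$, only the coordinate $e_i^\pm$ of $Y$ varies on the support of $g_i^\pm$. Since $q_i$ is increasing,

$$\mathbb E[g_i^\pm(U)\,Y\mid I=i]=\lambda_ie_i^\pm.$$

Hence $\lambda\big(\psi(e_i^-)+\psi(e_i^+)\big)\le\mathbb E[\psi(Y)\mid I=i]$.

The span has codimension at least $n$ in $\mathbb R^{2n}$. So $\sum_{i,\pm}\psi(e_i^\pm)\ge\sum_{i,\pm}\psi(e_i^\pm)^2\ge n$. By (4), $\lambda n\le2B$. The $n$-th largest $\lambda_i$ is therefore at most $5\kappa\sqrt{k/n}$. Summing over $n$ proves (3).

**Step 2: nearly two-valued cells.** Put

$$\alpha=K_1(L+\log_2k)^2,\qquad m=\lceil(320\alpha)^2\rceil.$$

Take the absolute constant $K_1\ge1$ so large that $K_0\log_2^2(6km2^L)\le\alpha$. Call a cell *binary* if $\lambda_i\le\rho_i/m$. By (3), the other cells contribute at most $10mk\kappa$ to $\sum\rho_i$.

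For a binary cell put $f_i=\min(u_i,1-u_i)$. There is a step function $\hat q_i$, with a single jump of size $\ell_i$ at $u_i$, such that $\|q_i-\hat q_i\|_1=2\lambda_i\le\rho_i/16$. Since $\operatorname{dev}(\hat q_i;(0,1))=f_i\ell_i$,

$$\tfrac34\rho_i\le f_i\ell_i\le\tfrac54\rho_i.$$

Let $E$ be a subset of the shorter of $(0,u_i)$ and $(u_i,1)$, with $|E|\ge f_i/2$. Put $\chi=\mathbf 1_E-|E|$. Then $\int\chi=0$, $\|\chi\|_2^2\le f_i$, and

$$\Big|\int\chi q_i\Big|\ge|E|(1-f_i)\ell_i-2\lambda_i\ge\rho_i/8.\tag{5}$$

By Cauchy–Schwarz, $\rho_i\le8\sqrt{f_i}\operatorname{sd}(q_i)$, where sd is the standard deviation on $(0,1)$. Also $\operatorname{sd}(q_i)^2\le\mathbb E[|X-c_i|^2\mid I=i]$. So the binary cells with $f_i\le2^{-L-1}$ contribute at most $8k2^{-L/2}V$ to $\sum\rho_i$.

**Step 3: coordinated signs.** Fix $j\in\{1,\dots,L\}$. Let $S_j$ consist of the binary cells with $2^{-j-1}<f_i\le2^{-j}$. Put $M=2^{j+1}m$, so that $m<f_iM\le2m$ on $S_j$.

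Divide $(0,1)$ into $M$ equal intervals. Let $\bar q_i$ be obtained by averaging $q_i$ on each interval. Averaging is an $L^1$ contraction, and it changes $\hat q_i$ on at most one interval. Therefore

$$\|q_i-\bar q_i\|_1\le4\lambda_i+\frac{\ell_i}{2M}\le\frac{5\rho_i}m.\tag{6}$$

In (5) we may take $E$ to be a union of these intervals. Then $\int\chi q_i=\int\chi\bar q_i$, so

$$\operatorname{sd}(\bar q_i)\ge\frac{\rho_i}{8\sqrt{f_i}}.\tag{7}$$

Form a bipartite graph with the classes on the left. On the right put each cell outside $S_j$, and split each cell of $S_j$ into $M$ slabs according to the interval containing $U$. Join a class and a right vertex with weight $k$ times the probability of their intersection.

This graph satisfies the hypotheses of Lemma A.1, with the slabs of one cell forming a group. It has at most $6km2^L$ vertices. Take the coloring from that lemma.

For uniformly random $\xi$, put

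$$\Gamma_i=\sum_{z\text{ slab of cell }i}\frac{\xi_{\operatorname{col}(z)}-\bar\xi}{M}\,\bar q_i(z)=\frac1M\sum_z\xi_{\operatorname{col}(z)}\Big(\bar q_i(z)-\int\bar q_i\Big).$$

By (F2) and (7),

$$\mathbb E_\xi|\Gamma_i|\ge\frac{\operatorname{sd}(\bar q_i)}{\sqrt{2M}}\ge\frac{\rho_i}{16\sqrt m}.$$

Fix $\xi$ with $\sum_{S_j}|\Gamma_i|\ge\sum_{S_j}\rho_i/(16\sqrt m)$. Choose $\epsilon_i\in\{\pm1\}$ with $\epsilon_i\Gamma_i=|\Gamma_i|$. Put $h=\sum_{i\in S_j}\epsilon_ih^{(i)}$ and $Y=h_I(X)$. On a cell $i\in S_j$, $Y$ equals $\epsilon_iq_i(U)$ plus a constant. On every other cell it is constant.

Apply Lemma A.1 with $y$ equal to the conditional mean of $Y$ at each vertex. The constants cancel within each cell, so the left side is $\sum_{S_j}|\Gamma_i|$. If $Z$ denotes the random right vertex, the sum over edges is

$$k\,\mathbb E|y_A-y_Z|\le k\,\mathbb E|Y-y_A|+k\,\mathbb E|Y-y_Z|\le\kappa\sqrt{3k|S_j|}+\frac5m\sum_{S_j}\rho_i.$$

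Here we used Lemma 4.1 and (6). Thus

$$\frac1{16\sqrt m}\sum_{S_j}\rho_i\le2\alpha\kappa\sqrt{3k|S_j|}+\frac{10\alpha}m\sum_{S_j}\rho_i.$$

Since $10\alpha/m\le1/(32\sqrt m)$, we obtain $\sum_{S_j}\rho_i\le K\alpha^2\kappa\sqrt{k|S_j|}$.

Finally, $\sum_j\sqrt{|S_j|}\le\sqrt{Lk}$. Adding the three contributions gives

$$\frac1k\sum_i\rho_i\le K\alpha^2\sqrt L\,\kappa+8\cdot2^{-L/2}V.$$

The theorem follows from (2). ∎

#### A.2.3 Proof of Lemma 4.2

Under 1-A use a labeling with $|x-\mu_A|\le\sigma$. Under 1-B we may project the $\mu_a$ onto the convex hull of the support of $P$. In all three cases $\mathbb E|X-\mu_A|^2\le Kd\sigma^2$. Under 1-A and 1-B we also have $\mathbb E|X-x|^2\le3d\sigma^2$.

**Second moment.** By (F1), some permutation has $\Pr(A=a,I=\tau(a))\ge k^{-3}$ for all $a$. Hence

$$|\mu_a-c_{\tau(a)}|\le k^3\,\mathbb E|\mu_A-c_I|\le Kk^3\varrho.$$

The coupling $(X,\tau(A))$ is admissible, so

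$$V^2\le2F_T(C)\le\mathbb E|X-c_{\tau(A)}|^2+2T\ln k\le Kk^6\varrho^2.$$

**A pointwise bound.** Fix $h$ and write $\mathcal E=\mathcal E(h)$. Put

$$H=\sum_i\pi_ih_i,\qquad\bar c=\sum_i\pi_ic_i,\qquad e=\sum_i\pi_i|\nabla h_i|^2+\frac1T\sum_i\pi_i|h_i-H|^2.$$

Then $\mathbb Ee(X)=\mathcal E$. From $\nabla\pi_i=\pi_i(c_i-\bar c)/T$ we get

$$\nabla H=\sum_i\pi_i\nabla h_i+\frac1T\sum_i\pi_i(h_i-H)(c_i-\bar c)^\top,\qquad\operatorname{div}\bar c=\frac1T\sum_i\pi_i|c_i-\bar c|^2.$$

Cauchy–Schwarz gives

$$|\nabla H|^2\le e\,(1+\operatorname{div}\bar c).\tag{8}$$

Moreover $\mathbb E|Y-H(X)|\le\sqrt{T\mathcal E}\le\sigma\sqrt{\mathcal E}$ and $\mathbb E[Y\mid A]=\mathbb E[H(X)\mid A]$. It remains to bound

$$\Omega=\mathbb E\big|H(X)-\mathbb E[H(X)\mid A]\big|.$$

**Case 1-C.** Apply the assumed inequality to $\langle g,H\rangle$ and average over a standard Gaussian vector $g$. This gives $\Omega\le2\sigma\,\mathbb E|\nabla H(X)|$. Integration by parts gives

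$$\mathbb E\operatorname{div}\bar c(X)=d-\mathbb E\langle\bar c(X)-X,\nabla\ln\varphi(X)\rangle\le d+\gamma\varrho/\sigma.$$

Now (8) and Cauchy–Schwarz give the claim.

**Gaussian estimates.** For fixed $x$ and $s$, let $u(x,s)$ be the mean of $H(x+sG)$. Let $\delta(x,s)=\mathbb E_G|H(x+sG)-u(x,s)|$. By (F3), (8) and Gaussian integration by parts,

$$\delta(x,s)^2\le4\,b(x,s)\,\mathbb E_Ge(x+sG),\qquad b(x,s)=s^2+s\,\mathbb E_G\langle\bar c(x+sG)-x,G\rangle.\tag{9}$$

Suppose the pointwise minimum of the densities of $x+sG$ and $x'+s'G$ has mass at least $1/4$. Integrating the triangle inequality against that minimum gives

$$|u(x,s)-u(x',s')|\le4\delta(x,s)+4\delta(x',s').\tag{10}$$

This applies in two situations:

- $s=s'$ and $|x-x'|\le2s$, where the common mass exceeds $0.31$.
- $x=x'$ and $s'=2^{1/d}s$, where the second density is at least half the first.

Let $W=\max\{0,\max_i\langle c_i-x,G\rangle/|c_i-x|\}$, omitting any $c_i=x$. Given $x$, we have $\Pr(W>t)\le ke^{-t^2/2}$. For $t_0^2=2\ln(2k^7)$ this yields $\mathbb E(W-t_0)_+^2\le k^{-6}$. By the second moment bound,

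$$\mathbb E\big[|x-c_I|\,W\big]\le t_0\,\mathbb E|x-c_I|+k^{-3}\big(\mathbb E|x-c_I|^2\big)^{1/2}\le K\sqrt\Lambda\,\varrho.$$

Under both 1-A and 1-B, the scale $\sigma$ has probability at least $1/2$. Hence $\mathbb Eb(x,\sigma)\le K\sigma\varrho\sqrt\Lambda$ and $\mathbb Ee(x+\sigma G)\le2\mathcal E$. By (9),

$$\big(\mathbb E\delta(x,\sigma)\big)^2\le K\sigma\varrho\sqrt\Lambda\;\mathcal E.\tag{11}$$

Let $X'=x'+s'G'$ be a conditionally independent copy of $X$ given $A$. Then $\Omega\le\mathbb E|H(X)-H(X')|$.

**Case 1-A.** Here $|x-x'|\le2\sigma$. By (10), $\Omega\le10\,\mathbb E\delta(x,\sigma)$, and (11) gives the claim.

**Case 1-B.** Call the pair *bad* if $s\ne\sigma$, if $s'\ne\sigma$, or if one of $x,x'$ is farther than $\sigma$ from $\mu_A$. Pairs that are not bad are handled as in case 1-A.

For a bad pair, apply (10) along a chain. Go up the ladder from $(x,s)$ to $(x,s_J)$, across to $(x',s_J)$, and down to $(x',s')$. The middle step is allowed because $s_J\ge D$. With $p=\Pr(\text{bad}\mid A,x)$, this gives

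$$\Omega\le10\,\mathbb E\delta(x,\sigma)+K\,\mathbb E\Big[p\sum_{j=0}^J\delta(x,s_j)\Big].\tag{12}$$

The outliers have mass at most $4\eta^2$, and

$$p\le2\eta+\mathbf 1_{x\text{ is an outlier}}+\Pr(\text{outlier}\mid A).$$

Therefore $\mathbb Ep^2\le36\eta^2$.

Each cell has probability $1/k$ and $s\le2D$, so Gaussian tails give $|\mathbb E[sG\mid I=i]|\le KD\sqrt\Lambda$. By stability, $|c_i-x|\le KD\sqrt\Lambda$ on the support of $P$. Since $\mathbb E_GW\le K\sqrt\Lambda$, we get $b(x,s_j)\le KD^2\Lambda$.

Every scale has probability at least $\eta/J$, so $\sum_j\mathbb Ee(x+s_jG)\le J\mathcal E/\eta$. By (9) and Cauchy–Schwarz, the square of the last term in (12) is at most

$$K\cdot(J+1)\eta^2\cdot D^2\Lambda\cdot\frac{J\mathcal E}{\eta}\le K\sigma^2J^2\Lambda\,\mathcal E.$$

Together with (11), this gives the claim. ∎

#### A.2.4 Proof of Theorem 4.1

**Positive temperature.** Since $V\le Kk^3\varrho$, we can choose $L\le K\Lambda$ so that the term containing $V$ in Theorem 4.2 is at most $\varrho/2$. Stability gives $\varrho\le\mathbb E|X-\bar X_I|+2\sigma\sqrt d$. Hence

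$$\varrho\le4\sigma\sqrt d+K\sqrt d\,\Lambda^{9/2}\kappa.$$

Substitute Lemma 4.2 and solve the quadratic inequality in $\sqrt\varrho$. In the three cases, $\varrho/\sigma$ is at most

$$Kd\Lambda^{19/2},\qquad K\big(d\Lambda^{19/2}+\sqrt d\,J\Lambda^5\big),\qquad K\gamma d\Lambda^9.$$

Since $J\le d\log_2(2D/\sigma)$, the stated bounds follow.

**Zero temperature.** Let $C^0$ be a local minimum of $F_0$. The cost of any fixed optimal coupling majorizes $F_0$ and equals it at $C^0$. So in every optimal coupling, each center is the centroid of its cell.

The centers are distinct. Otherwise we could split the union of two cells with equal centers by a median hyperplane, and obtain an optimal coupling in which their centroids differ. Since $Q$ has a density, the optimal coupling is then unique by Brenier's theorem.

Take a closed ball around $C^0$ on which $C^0$ minimizes $F_0$. Let $C^T$ minimize $F_T(C)+|C-C^0|^2/(2k)$ on this ball. Since $F_T\to F_0$ uniformly, $C^T\to C^0$ as $T\to0$. For small $T$ the point $C^T$ is interior, and its first- and second-order conditions show that it is $\sigma$-stable. So it satisfies the bound.

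Along a subsequence, the couplings at $C^T$ converge weakly. By lower semicontinuity, the limit is optimal for $C^0$ and satisfies the same bound.

The claim about $\mathbb E|x-c_I|$ follows from $\mathbb E|X-x|\le\sigma\sqrt{3d}$. ∎

#### A.2.5 Proof of Corollaries 4.1 and 4.2

By the Johnson–Lindenstrauss lemma, a suitably scaled Gaussian projection $\Phi$ to $O(\log n)$ dimensions satisfies, with probability at least $1-1/n$,

$$|x-x'|\le|\Phi x-\Phi x'|\le2|x-x'|\qquad\text{for all data points }x,x'.$$

Each projected group lies within $4r$ of any of its members, so 1-A holds for the projected data. Let $x,x'$ be conditionally independent original points given $I$. Then

$$\mathbb E|x-o_I|\le\mathbb E|x-x'|\le\mathbb E|\Phi x-\Phi x'|\le2\,\mathbb E|\Phi x-c_I|\le K\sigma\log^{11}n.$$

The assignment probabilities have row sums 1 and column sums $n/k$. By integrality of the transportation polytope, some equal-size partition costs no more. This proves Corollary 4.1.

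For Corollary 4.2, let $\mu_{a(i)}$ be a nearest class center to $c_i$. If $A\ne a(I)$, then $|\mu_A-c_I|\ge\Delta/2$. Hence

$$p:=\Pr(A\ne a(I))\le\frac2\Delta\,\mathbb E\min\{|\mu_A-c_I|,\Delta/2\}\le\frac{KB}\Delta,$$

provided $\mathbb E\min\{|X-\mu_A|,\Delta/2\}\le K\sigma\sqrt d$. This is immediate under 1-A and 1-C, and under 1-B when $\Delta\le3D$.

Under 1-B with $\Delta>3D$, at most one $\mu_a$ lies within $\sigma$ of the data. To exclude this degenerate case, the $\mu_a$ in Corollary 4.2 are understood to lie in the convex hull of the support under 1-B, as in A.2.3. Then $\Delta\le D$.

The map $a(\cdot)$ misses at most $pk$ classes. Changing it on at most $pk$ cells makes it a permutation, with error at most $2p$. ∎

### A.3 Convergence Proofs

#### A.3.1 Proof of Theorem 4.3

Fix a stage and put the origin in the support of $P$. As in case 1-B above, every centroid has norm at most $KD\sqrt{\ln k}$. Since $\zeta\le\sigma$, all centers have norm at most $B_0=KD\sqrt{\ln k}$ throughout an eigenvector step.

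We bound the third derivative of $F_T(C+tv)$ along such a step. Let $w(t)$ minimize $\Psi(C+tv,\cdot)$ and put $\omega=w'(t)$. Stationarity in $w$ removes the terms containing $w''$, so

$$\frac{d^3}{dt^3}F_T(C+tv)=-\nabla^3\Psi[(v,\omega)^{\otimes3}].$$

Up to sign, this is $T^{-2}$ times the expected third central moment of $\langle X,v_I\rangle-\omega_I$ given $X$. Its size is at most

$$\sigma^{-4}\,\mathbb E\big(2|X|+\max_{i,j}|\omega_i-\omega_j|\big)^3.$$

The vector $\omega$ attains the minimum in (1). Equivalently, it minimizes

$$\sum_{i<j}\mathbb E[\pi_i\pi_j]\,(\gamma_{ij}-\omega_i+\omega_j)^2,$$

where $\gamma_{ij}$ is the mean of $\langle X,v_i-v_j\rangle$ under the law proportional to $\pi_i\pi_jQ$. No gap between consecutive sorted values of $\omega$ exceeds $\max|\gamma_{ij}|$, because shrinking such a gap would decrease the sum. So $|\omega_i-\omega_j|\le k\max|\gamma_{ij}|$.

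Under that tilted law, given $x$, the noise $G$ has density proportional to $e^{-|g|^2/2+\phi(g)}$ with $|\nabla\phi|\le4B_0/\sigma$. Integration by parts gives $\mathbb E|G|^2=d+\mathbb E\langle G,\nabla\phi\rangle$, so $(\mathbb E|G|^2)^{1/2}\le\sqrt d+4B_0/\sigma$. Hence

$$|\gamma_{ij}|\le2(D+\sigma\sqrt d+4B_0).$$

For large $K_*$, the third derivative is therefore at most $K_*k^6d^{3/2}D^3/\sigma^4=1/(k\zeta)$ in absolute value.

By Taylor's theorem, an eigenvector step decreases $F_T$ by at least $\zeta^2/(3k)$. A Lloyd step decreases it by at least $\sigma^2/(2k)$, as we see by keeping the old coupling. After at most one Lloyd step, $0\le F_T\le K(d+k)D^2$. The stage thus ends within $\mathrm{poly}(k,d)(D/\sigma)^8$ steps, and the sum over stages is geometric.

One stage has $\sigma$ between $\max\{r_k(P),\sigma_{\min}\}$ and twice that value. Theorem 4.1 applies to its output. ∎

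### A.4 Proofs for the Examples

#### A.4.1 Proof of Theorem 5.1

Put $m=k-4$ and $\ell=2m$. The data are a *chain* $(1,0),\dots,(\ell,0)$ and eight *outer points* $(\pm R,\pm1)$, $(\pm1,\pm R)$, with $R$ large. Pairing neighbors shows that $r_k(P)\le1$.

**High temperature, $T\ge5\ell^2$.** We show that every $C$ is bad, and in particular a global minimizer, which exists by coercivity.

Let $N$ index the centers within $\ell$ of the segment $[0,\ell]\times\{0\}$. These centers have diameter at most $3\ell$. Take chain points $x,x'$ with $|x-x'|=\ell/2$. If $N$ is nonempty, the laws $\pi(x)$ and $\pi(x')$ conditioned on $N$ agree within a factor $e^{3\ell^2/(2T)}<2$.

Every center $c$ satisfies

$$\min(|x-c|,\ell)+\min(|x'-c|,\ell)\ge\ell/2,$$

and centers outside $N$ are at distance at least $\ell$ from both points. So the expected distances of $x$ and $x'$ to their centers sum to at least $\ell/4$. Pairing up the chain gives

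$$\mathbb E|x-c_I|\ge\frac mk\cdot\frac\ell8\ge\frac k{16}.$$

**Low temperature, $T\le5\ell^2$.** This range includes $T\le5k^2$. Let $\mathcal K$ be the compact set of configurations in which:

- $c_1,\dots,c_4$ lie within $1/20$ of the four respective points $\frac{R+1}2(\pm1,\pm1)$;
- the other $m$ centers have norm at most $2\ell$.

Form five blocks. Four of them consist of the two outer points of a quadrant and the corresponding center. The fifth consists of the chain and the other $m$ centers. Let $\tilde F$ be the loss restricted to couplings that respect the blocks.

The point $(R,1)$ is closer to $\frac{R+1}2(1,1)$ than to $\frac{R+1}2(1,-1)$ by $2(R+1)$ in squared distance. Up to symmetry, all other comparisons across blocks have margin of order $R^2$. Moving one of $c_1,\dots,c_4$ by $1/20$ changes a squared distance by at most $R/4$. So for large $R$, throughout $\mathcal K$, each point's squared distance to any center of a wrong block exceeds that to any center of its own block by at least $R$.

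Suppose a coupling places mass $t$ across blocks. Reassign this mass within the blocks, preserving both marginals. The transport term drops by at least $Rt/2$. The mutual information rises by at most $\vartheta(t)$, where $\vartheta$ is a bounded modulus of continuity depending only on $k$. Therefore

$$0\le\tilde F-F_T\le\sup_{0\le t\le1}\big(5\ell^2\vartheta(t)-Rt/2\big).$$

The right side tends to $0$ as $R\to\infty$, uniformly on $\mathcal K$ and in $T$.

On the boundary of $\mathcal K$, $\tilde F$ exceeds its minimum over $\mathcal K$ by at least $1/(800k)$. Indeed, we can either move an outer center to its centroid, or project a center of norm $2\ell$ onto the ball of radius $\ell$.

For large $R$, the minimum of $F_T$ on $\mathcal K$ is therefore interior, and so is a local minimum. There every outer point is at least $R/2$ from every center. Hence $\mathbb E|x-c_I|\ge2R/k$. ∎

#### A.4.2 Proof of Proposition 5.1

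Restrict to $c_1\in[R/4,3R/4]$ and $c_2,c_3\in[9R,11R]$. Uniformly on this box as $R\to\infty$, the loss equals a constant plus

$$\tfrac23(c_1-R/2)^2+\tfrac13\,\mathbb E\min_{i=2,3}(10R+G-c_i)^2+o(1).$$

The last expectation equals $1-2/\pi$ at $c_{2,3}=10R\pm\sqrt{2/\pi}$. It is at least $1-o(1)$ when $c_2$ or $c_3$ is an endpoint of its interval. The first term is large when $c_1$ is an endpoint. So the minimum on the box is interior. There the points $0$ and $R$ are each at least $R/4$ from every center. ∎
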